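\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\labelindent\relax
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\ic}{\mathcal{I}_C}
\newcommand{\dx}{D(X)}
\newcommand{\dy}{D(Y)}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
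\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dm}{\operatorname{dm}}
\newcommand{\sprad}{\operatorname{sprad}}
\newcommand{\rr}{\operatorname{RRMSE}_{\max}}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\square$}}
\allowdisplaybreaks

\title{\Large \bf The Consistency Index of Independent Snapshots Bounds
the Error of Extended Dynamic Mode Decomposition on Most Unseen States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haseli and Cort\'es proved that the square root of the consistency
index equals the worst relative one-step error of Extended Dynamic Mode
Decomposition (EDMD) on its training data. We extend this theorem to
unseen states. We assume that the dictionary, of size $N_d$, is fixed
in advance and that the $N$ states are drawn independently from one
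distribution. No boundedness, moment, rank, or conditioning hypothesis
is needed. With probability at least $1-\eta$, the training bound,
multiplied by $(1-\eps)^{-1/2}$, holds under the true distribution for
the whole dictionary span once a mass
$O((N_d+\log(1/\eta))/(\eps N))$ is discarded. This rate is optimal.
The equality also extends. If the leverage scores of the data pass an
explicit test, the index gives the worst relative error up to a factor
$1+O(\eps)$ outside a set of mass at most $\log(2/\eta)/N$, except on an
event of probability at most $\eta$.
\end{abstract}

\section{Introduction}

The Koopman operator~\cite{koopman} describes a nonlinear system by a
linear map on functions. Extended Dynamic Mode Decomposition
(EDMD)~\cite{edmd} fits a matrix to this map on the span of a finite
dictionary. The resulting model is then used at states that are not in
the data set, and its user needs to know how accurate it is there. Since
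the dynamics is unknown, the answer should involve only quantities that
can be read from the data. This paper shows that the consistency index
of Haseli and Cort\'es~\cite{hc} gives such an answer.

\textit{Literature Review:} The main theorem of~\cite{hc} identifies the
square root of the index with the largest relative root mean square
error of EDMD over the dictionary span, measured on the training states.
Its extension to control systems~\cite{control} is also a statement
about the training data. Invariance proximity~\cite{proximity} gives the
analogous identity for a general inner product, which must then be
evaluated exactly. The underlying principal angles are used for subspace
pruning in~\cite{pruning} and for invariance diagnostics
in~\cite{trust}. The latter work also gives multi-step and kernel-space
error bounds. In the $L_2$ setting, it shows that the empirical angles
converge as the number of snapshots tends to
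infinity~\cite[Theorem~3.1]{trust}. Finite-data analyses such
as~\cite{nuske,philipp,llamazares,hong}, see also~\cite{tutorial}, bound
the distance between the EDMD matrix and its large-data limit. Their
constants involve moments or uniform bounds of the dictionary and the
true Gram matrix. Split conformal prediction~\cite{conformal} avoids
such constants, but uses separate calibration data and bounds a quantile
of a fixed score.

Our arguments compare empirical and true Gram matrices. Lower bounds
such as~\cite{sv,yaskov,oliveira,mourtada} are expressed through moment
or small-ball parameters of the distribution. The closest work is that
of Cohen et al.~\cite{cohen}, who show that every matrix becomes
incoherent after a few rows are reweighted. With matrix concentration,
their result compares the two Gram matrices in dimension $m$ after
discarding a fraction $O(m\log(m/\eta)/(\eps^2N))$ of the rows.

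\textit{Statement of Contributions:} We consider\footnote{We write
$A^\top$, $A^\dagger$, $\tr A$, $\|A\|_F$, and $\sprad(A)$ for the
transpose, pseudo-inverse, trace, Frobenius norm, and spectral radius of
$A$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite
(PSD). For a measure $\nu$, we set $\|g\|_\nu^2=\int|g|^2d\nu$, and
denote by $\nu|_G$ its restriction to $G$ and by $w\nu$ the measure with
density $w$. The complement of $G$ is $G^c$ and its indicator is $1_G$.
All sets and maps are Borel measurable, and logarithms are natural.} a
fixed dictionary of $N_d$ functions and $N$ independent, identically
distributed states. The dynamics and the distribution are arbitrary.
First, Theorem~\ref{t:main} carries the error bound of~\cite{hc} over to
the true distribution with confidence $1-\eta$. The cost is a factor
$(1-\eps)^{-1/2}$ and a discarded mass
$O((N_d+\log(1/\eta))/(\eps N))$, common to all functions in the span.
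Compared with the reweighting argument above, this saves the logarithm
of the dimension and one power of $\eps$. Second,
Proposition~\ref{p:lower} shows that both terms of this rate are
necessary. For large dictionaries and small discarded mass, our constant
is asymptotically within a factor two of the best one. Third,
Theorem~\ref{t:equality} extends the equality of~\cite{hc}: it persists,
up to a factor $1+O(\eps)$, when the empirical measure is replaced by
the true one on most of the state space. If the data pass a leverage
test, the remaining set contains no sample and has mass at most
$\log(2/\eta)/N$. All these error bounds are multiples of the square root of
the index, so a smaller index does not require more data.

\section{Preliminaries}

We fix the setting and recall the result of~\cite{hc}.

\subsubsection*{Koopman Operator and EDMD}
Let $x^+=T(x)$ be a system on $\Mc\subseteq\real^n$, with Koopman
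operator $\Kc f=f\circ T$. Let $D=[d_1,\dots,d_{N_d}]$ be a row of
linearly independent real functions on $\Mc$, with complex span $\Sc$.
Given states $x_1,\dots,x_N$, the matrices $\dx$ and $\dy$ have rows
$D(x_i)$ and $D(T(x_i))$. The forward and backward EDMD matrices are
\[
K_F=\dx^\dagger\dy,\qquad K_B=\dy^\dagger\dx .
\]
For $f=Dv\in\Sc$, EDMD predicts $\Kc f$ by $DK_Fv$, with error
\[
e_f=\Kc f-DK_Fv .
\]
Both $e_f$ and $\Kc f$ lie in $\Wc=\Sc+\Kc\Sc$, a space that does not
depend on the data. We fix $z:\Mc\to\real^m$ whose components span
$\Wc$. One can always take $m=2N_d$.

For a measure $\nu$ under which $z$ is square integrable, let $\rr(\nu)$
be the least $c\geq0$ such that
\[
\|e_f\|_\nu\le c\,\|\Kc f\|_\nu\quad\text{for all } f\in\Sc,
\]
or $\infty$ if there is none. The predictor is always the one fitted to
the data, and $\nu$ specifies where it is tested.

\subsubsection*{Consistency Index}
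We define the index by
\[
\ic=\sprad\big(\dy^\dagger\dy-K_BK_F\big).
\]
When $\dx$ and $\dy$ have full column rank, this is the index
$\sprad(I-K_FK_B)$ of~\cite{hc}. With
$\mu_X=\frac1N\sum_i\delta_{x_i}$, the main theorem of~\cite{hc} reads
\begin{equation}\label{eq:hc}
\rr(\mu_X)=\sqrt{\ic}.
\end{equation}
With our definition,~\eqref{eq:hc} needs no rank condition. Indeed, let
$P_X,P_Y$ be the orthogonal projections onto the ranges of $\dx,\dy$.
The sample values of $e_f$ form the vector $(I-P_X)\dy v$, so
$\rr(\mu_X)^2=\sprad(P_Y(I-P_X)P_Y)$. The matrix defining $\ic$ is
$\dy^\dagger(I-P_X)\dy$, which has the same nonzero eigenvalues as
$P_Y(I-P_X)P_Y$.

The following hypothesis is in force throughout.

\begin{assumption}\longthmtitle{Independent Sampling}\label{a:iid}
The states $x_1,\dots,x_N$ are independent draws from a probability
measure $\mu$ on $\Mc$, and $D$ does not depend on them. \oprocend
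\end{assumption}

\section{Motivation and Problem Statement}

One would like to replace $\mu_X$ by $\mu$ in~\eqref{eq:hc}. This fails
even for a single dictionary function.

\begin{example}\longthmtitle{Some Mass Must Be Discarded}\label{ex:miss}
Let $D(x)=x$, $\mu=(1-p)\delta_1+p\delta_2$, $T(1)=1$, and $T(2)=R>2$.
With probability $(1-p)^N$, every sample equals $1$. Then $K_F=1$ and
$\ic=0$, while $\rr(\mu)\to1$ as $R\to\infty$. A bound by a multiple of
$\sqrt{\ic}$ can hold only if the state $2$ is ignored. A guarantee with
confidence $1-\eta$ must therefore be allowed to discard any mass
$p<1-\eta^{1/N}$, which is about $\log(1/\eta)/N$. \oprocend
\end{example}

To allow for atoms of $\mu$, we describe the discarded part by a
function. A \emph{weight} is a map $w:\Mc\to[0,1]$, and its
\emph{discarded mass} is $\dm(w)=\int(1-w)\,d\mu$. For instance,
$\dm(1_G)=\mu(G^c)$.

\begin{problem}\longthmtitle{Consistency Index on Unseen
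States}\label{prob}
Under Assumption~\ref{a:iid} alone, determine
\begin{enumerate}
\item how much mass must be discarded for the bound
$\sqrt{\ic}\,\|\Kc f\|_{\mu_X}$ to control, up to a given factor, the
error under $\mu$ of all $f\in\Sc$;
\item a condition, checkable from the data, under which the
equality~\eqref{eq:hc} holds approximately for $\mu$ restricted to a set
of nearly full mass. \oprocend
\end{enumerate}
\end{problem}

\section{A Potential for Empirical Gram Matrices}\label{sec:potential}

This section develops the tools for Problem~\ref{prob}(a). Let $Z$ map
$\Mc$ to the PSD $m\times m$ matrices, the main case being $Z=zz^\top$.
We do not assume that $Z$ is integrable. We will add the matrices
$Z(x_i)$ one at a time and, before each addition, subtract a weighted
integral of $Z$ while keeping the result positive
definite\footnote{This scheme is the barrier method of~\cite{bss}. It
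was applied to random samples in~\cite{sv,yaskov}, and inverses are
controlled in expectation in~\cite{online}. Here the barrier is a sum of
weighted integrals of $Z$, and the potential is a harmonic mean.}.

\begin{definition}\longthmtitle{Harmonic Potential}
For $M\succ0$, let $q_M(x)=\tr(M^{-1}Z(x))$ and
\[
\Psi(M)=\Big(\int\frac{d\mu}{1+q_M}\Big)^{-1}\in[1,\infty).
\]
\end{definition}

The potential is nonincreasing in $M$. We first show that a small part
of the sample brings it close to one. The deletion step in the proof is
borrowed from volume sampling~\cite{volume}.

\begin{lemma}\longthmtitle{Moments of the Potential}\label{l:moments}
Let $\lambda>0$ and $M_t=\lambda I+\sum_{i\le t}Z(x_i)$. For integers
$k\ge m$ and $j\ge1$ with $n_0=k+j\le N$,
\[
\E\big[\Psi(M_{n_0})^j\big]\le\Big(1-\frac m{k+1}\Big)^{-j}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{l:elementary},
$\det M_{t+1}\ge(1+q_{M_t}(x_{t+1}))\det M_t$. Hence
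$\Psi(M_t)\det M_t/\det M_{t+1}$ has conditional mean at most one given
$x_1,\dots,x_t$. Multiplying over $k\le t<n_0$ and using
$\Psi(M_t)\ge\Psi(M_{n_0})$ gives
\begin{equation}\label{eq:det}
\E\Big[\Psi(M_{n_0})^j\,\frac{\det M_k}{\det M_{n_0}}\Big]\le1 .
\end{equation}
For $J\subseteq\{1,\dots,n_0\}$, put
$M_J=\lambda I+\sum_{i\in J}Z(x_i)$. Let $a_t$ be the average of
$\det M_J$ over all $J$ of size $t$. Lemma~\ref{l:elementary} gives
\[
\det M_{J\setminus\{i\}}\ge(1-q_{M_J}(x_i))\det M_J,\qquad i\in J,
\]
and $\sum_{i\in J}q_{M_J}(x_i)\le m$. Averaging over $i$ and $J$ yields
$a_{t-1}\ge(1-m/t)a_t$, so
\[
a_k\ge\Big(1-\frac m{k+1}\Big)^j\det M_{n_0}.
\]
Since $M_{n_0}$ is unchanged by permutations of the first $n_0$ samples,
$\det M_k$ may be replaced by $a_k$ in~\eqref{eq:det}. The claim
follows.
\end{proof}

Next we show that one new sample compensates, on average, for
subtracting a weighted integral of $Z$. The new sample is allowed to
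have a density $p$ with respect to $\mu$, and we write
$\KL(p)=\int p\log p\,d\mu$.

\begin{lemma}\longthmtitle{Exchanging an Integral for a
Sample}\label{l:step}
Let $M\succ0$, $\theta\in(0,1)$, and let $p$ be a probability density
with respect to $\mu$. Put $c=1/\Psi(M)$ and
\[
w=\min\Big\{1,\frac p\theta\Big\}\frac c{c+q_M},\qquad
B=M-\theta\int wZ\,d\mu .
\]
Then
\begin{enumerate}
\item $B\succeq cM\succ0$;
\item $\int\Psi(B+Z(x))\,p(x)\,d\mu(x)\le\Psi(M)$;
\item $\dm(w)\le\Psi(M)-1+\KL(p)/(1-\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $q=q_M$ and $\Delta=\theta\int wZ\,d\mu$. The integrand $wZ$ is
bounded, so $\Delta$ is well defined.

(a) Since $c\le1$, we have $w\le1/(1+q)$. Therefore
\[
\tr(M^{-1}\Delta)\le\int\frac q{1+q}\,d\mu=1-c,
\]
which implies $\Delta\preceq(1-c)M$.

(b) By (a), $q_B\le q/c$, so $p/(1+q_B)\ge pc/(c+q)\ge\theta w$. We
apply Lemma~\ref{l:elementary} first to $B^{-1/2}ZB^{-1/2}$ and then to
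$B^{-1/2}\Delta B^{-1/2}$:
\begin{align}
&\int(B+Z)^{-1}p\,d\mu\nonumber\\
&\quad\preceq B^{-1}-B^{-1}\Big(\int\frac{pZ}{1+q_B}\,d\mu\Big)B^{-1}
\nonumber\\
&\quad\preceq B^{-1}-B^{-1}\Delta B^{-1}
\preceq(B+\Delta)^{-1}=M^{-1}.\label{eq:super}
\end{align}
The function $g=\Psi(M)/(1+q)$ has integral one. By the Cauchy--Schwarz
inequality, every $M'\succ0$ satisfies
\[
\Psi(M')\le\int g^2(1+q_{M'})\,d\mu ,
\]
with equality at $M'=M$. The right-hand side is affine and nondecreasing
in $(M')^{-1}$. Taking $M'=B+Z(x)$, integrating against $p\mu$, and
using~\eqref{eq:super} proves (b).

(c) We have $1-w\le q/(c+q)+(1-p/\theta)_+$. The first term is at most
$q/(c(1+q))$, whose integral is $\Psi(M)-1$. For the second, the convex
function $h(t)=t\log t-t+1$ is nonnegative and lies above its tangent at
$\theta$. As $\log\theta\ge1-1/\theta$,
\[
h(t)\ge1-\theta+t\log\theta\ge(1-\theta)(1-t/\theta).
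\]
Thus $(1-\theta)\int(1-p/\theta)_+d\mu\le\int h(p)\,d\mu=\KL(p)$.
\end{proof}

\section{Consistency Index Bounds EDMD's Error on Unseen States}

We can now answer Problem~\ref{prob}(a).

\begin{theorem}\longthmtitle{$\sqrt{\ic}$ Bounds the Error Outside a
Small Mass}\label{t:main}
Let Assumption~\ref{a:iid} hold, let $\eps,\eta\in(0,1)$, and put
\[
\kappa=\big(\sqrt m+2\sqrt{\log(1/\eta)}\big)^2 .
\]
Suppose $\eps N>\kappa+1$. With probability at least $1-\eta$, there is
a weight $w$ with
\begin{equation}\label{eq:alpha}
\dm(w)\le\alpha:=\frac{\kappa}{\eps N-\kappa-1}
\end{equation}
such that, for all $f\in\Sc$,
\begin{equation}\label{eq:main}
\|e_f\|_{w\mu}\le\sqrt{\frac{\ic}{1-\eps}}\;\|\Kc f\|_{\mu_X}.
\end{equation}
If $\mu$ has no atoms, $w$ can be taken to be an indicator.
\end{theorem}

\begin{remark}\longthmtitle{The Bounds Are Computable}
The right-hand sides of~\eqref{eq:alpha} and~\eqref{eq:main} are known
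from the data. For $N_d=50$, $N=10^5$, $\eps=1/2$, and $\eta=0.01$, the
training bound holds up to a factor $\sqrt2$ outside a mass below
$0.42\%$, for every system and distribution. The weight itself depends
on $T$ and $\mu$ as well as on the data. \oprocend
\end{remark}

The theorem rests on a comparison of Gram matrices. To obtain its
dependence on $\eta$, we condition on the bad event and pay for this in
relative entropy, an idea due to Marton~\cite{marton}.

\begin{theorem}\longthmtitle{The Sample Dominates Most of the
Distribution}\label{t:gram}
Let $Z$ be as in Section~\ref{sec:potential} and put
$\hS=\int Z\,d\mu_X$. Under the hypotheses of Theorem~\ref{t:main}, with
probability at least $1-\eta$ there is a weight $w$ with
$\dm(w)\le\alpha$ and
\begin{equation}\label{eq:gram}
(1-\eps)\int wZ\,d\mu\preceq\hS .
\end{equation}
\end{theorem}
\begin{proof}
For $\lambda\ge0$, let $\zeta_\lambda$ be the least discarded mass of a
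weight satisfying~\eqref{eq:gram} with $\hS+\lambda I/N$ in place of
$\hS$. By Lemma~\ref{l:weights}, this minimum is attained, it is a
random variable, and $\zeta_\lambda\uparrow\zeta_0$ as
$\lambda\downarrow0$. Suppose, for a contradiction, that the event
$\mathcal E=\{\zeta_0>\alpha\}$ has probability greater than $\eta$. Let
$\tilde\Pb$ and $\tilde\E$ denote probability and expectation
conditional on $\mathcal E$, and put $L=\log(1/\eta)$.

Under $\tilde\Pb$, the law of $x_{t+1}$ given $x_1,\dots,x_t$ has a
density $p_t$ with respect to $\mu$. The chain rule for relative entropy
gives
\begin{equation}\label{eq:chain}
\sum_{t=0}^{N-1}\tilde\E\,\KL(p_t)=\log\frac1{\Pb(\mathcal E)}\le L .
\end{equation}

\textbf{Step (i): parameters.} Let $b=\eps N-1>\kappa$ and
\[
k=\big\lfloor b\sqrt{m/\kappa}\big\rfloor,\quad
j=\big\lceil b\sqrt{L/\kappa}\big\rceil,\quad n_0=k+j .
\]
Since $\sqrt\kappa=\sqrt m+2\sqrt L$, we have
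$\eps N-n_0\ge b\sqrt{L/\kappa}>0$. Also $k\ge m$. Define
\[
r_1=\frac m{k+1}+\frac Lj,\quad r_2=\frac L{\eps N-n_0},\quad
\theta=\frac{(1-\eps)N}{N-n_0}.
\]
Then $\theta\in(0,1)$, $(1-\theta)(N-n_0)=\eps N-n_0$, and
\[
r_1+r_2\le\frac{\sqrt{m\kappa}+2\sqrt{L\kappa}}{b}=\frac\kappa b<1 .
\]

\textbf{Step (ii): the first $n_0$ samples.} Fix $\lambda>0$ and let
$M_{n_0}$ be as in Lemma~\ref{l:moments}. The density of $\tilde\Pb$
with respect to $\Pb$ is at most $e^L$. Jensen's inequality, that lemma,
and $e^{-L/j}\ge1-L/j$ give
\begin{equation}\label{eq:start}
\tilde\E\,\Psi(M_{n_0})\le\frac{e^{L/j}}{1-m/(k+1)}\le\frac1{1-r_1}.
\end{equation}

\textbf{Step (iii): the remaining samples.} For $n_0\le t<N$, let $w_t$
be the weight of Lemma~\ref{l:step} for $(M_t,\theta,p_t)$, and set
\[
M_{t+1}=M_t-\theta\int w_tZ\,d\mu+Z(x_{t+1}).
\]
By parts (a) and (b) of that lemma, each $M_t$ is positive definite and
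$\tilde\E\,\Psi(M_t)$ is nonincreasing for $t\geq n_0$. Let $\bar w$ be
the average of these $N-n_0$ weights. Summing the recursion gives
\[
0\prec M_N=\lambda I+N\hS-(1-\eps)N\int\bar wZ\,d\mu ,
\]
so $\zeta_\lambda\le\dm(\bar w)$. Lemma~\ref{l:step}(c),
\eqref{eq:chain}, and~\eqref{eq:start} now yield
\[
\tilde\E\,\zeta_\lambda\le\frac{r_1}{1-r_1}+r_2
\le\frac{r_1+r_2}{1-r_1-r_2}\le\frac\kappa{b-\kappa}=\alpha .
\]
Monotone convergence gives $\tilde\E\,\zeta_0\le\alpha$. This is
impossible, because $\zeta_0>\alpha$ on $\mathcal E$.
\end{proof}

\begin{proof}\longthmtitle{Theorem~\ref{t:main}}
Apply Theorem~\ref{t:gram} to $Z=zz^\top$. An inequality between real
symmetric matrices also holds on complex vectors, so
\begin{equation}\label{eq:norm}
(1-\eps)\|g\|_{w\mu}^2\le\|g\|_{\mu_X}^2\quad\text{for all }g\in\Wc .
\end{equation}
Taking $g=e_f$ and using~\eqref{eq:hc} gives~\eqref{eq:main}. The last
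assertion follows from Lemma~\ref{l:weights}(b).
\end{proof}

We record two consequences. The first keeps the constant of~\cite{hc}
unchanged. The second does not involve the unknown weight.

\begin{corollary}\longthmtitle{Unchanged Constant and Error at a New
State}\label{c:tail}
Let Assumption~\ref{a:iid} hold and fix $\eta\in(0,1)$ and $t>0$. Each
of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item There is a weight with $\dm(w)\le2\sqrt{\kappa/N}+1/N$ and
$\|e_f\|_{w\mu}\le\sqrt{\ic}\,\|\Kc f\|_{\mu_X}$ for all $f\in\Sc$.
\item If $N>\kappa+1$, then for all $f\in\Sc$,
\[
\mu\big(|e_f|>t\sqrt{\ic}\,\|\Kc f\|_{\mu_X}\big)
\le\frac{(\sqrt N/t+\sqrt\kappa)^2}{N-\kappa-1}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $\eps=(\kappa+1+\sqrt{\kappa N})/N$. If $\eps\ge1$, the claimed
bound on the mass is at least one, and $w=0$ works. Otherwise
$\alpha=\sqrt{\kappa/N}\le\eps$. Multiply the weight of
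Theorem~\ref{t:main} by $1-\eps$. The new discarded mass is at most
$\eps+\alpha-\alpha^2=2\sqrt{\kappa/N}+1/N$.

(b) By~\eqref{eq:main} and Markov's inequality under $w\mu$, the
left-hand side is at most $\alpha+1/((1-\eps)t^2)$. Choose $\eps$ so
that
\[
\eps N-\kappa-1=\frac{(N-\kappa-1)\sqrt\kappa}{\sqrt N/t+\sqrt\kappa}.
\]
The two terms then add up to the stated bound.
\end{proof}

The rate~\eqref{eq:alpha} cannot be improved, even for dictionaries with
a small index.

\begin{proposition}\longthmtitle{Optimality of the Discarded
Mass}\label{p:lower}
Fix $\eps,\delta\in(0,1)$ and $p\in(0,1/2]$. For each statement below,
there are systems, dictionaries, and distributions with $\ic\le\delta$
on every data set for which the statement holds.
\begin{enumerate}
\item Let $N=\lceil N_d/(p\eps^2)\rceil$. With probability tending to
one as $N_d\to\infty$, every weight satisfying~\eqref{eq:main} has
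$\dm(w)\ge(1-\delta)N_d/(\eps N)$.
\item Let $N_d=1$ and $\eta=e^{-8p\eps^2N}$. For large $N$, with
probability greater than $\eta$, every weight satisfying~\eqref{eq:main}
has $\dm(w)\ge(1-\delta)\log(1/\eta)/(8\eps N)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\sigma\in(0,1)$, let $\Mc=\real^{N_d}\times\{-1,1\}$ and
\[
T(u,s)=((1+\sigma s)u,s),\qquad D(u,s)=u^\top .
\]
Under $\mu$, the sign $s$ is uniform and independent of $u$. The vector
$u$ is zero with probability $1-p$. Otherwise it is standard Gaussian in
case (a) and equals $1$ in case (b).

Comparing least squares with the predictor $f$ gives
$\|e_f\|_{\mu_X}\le\sigma\|f\|_{\mu_X}$. Also
$(1-\sigma)|f|\le|\Kc f|\le(1+\sigma)|f|$. Hence
$\ic\le\sigma^2/(1-\sigma)^2$, which is at most $\delta$ for small
$\sigma$, and
\[
\ic\|\Kc f\|_{\mu_X}^2\le\sigma^2\beta\|f\|_{\mu_X}^2,\qquad
\beta=\Big(\frac{1+\sigma}{1-\sigma}\Big)^2 .
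\]
Let $U=\dx$, let $N'$ count its nonzero rows, and put
$S=\operatorname{diag}(s_1,\dots,s_N)$ and $H=U^\dagger SU$. If $U$ has
full column rank, then $K_F=I+\sigma H$ and
$e_f=\sigma u^\top(sI-H)v$ for $f=Dv$. Given
$V\in\real^{N_d\times r}$ with orthonormal columns, define
\[
g(u,s)=\|V^\top(sI-H)^\top u\|_2^2/r .
\]
Average the square of~\eqref{eq:main} over the columns of $V$, and use
$1-w\ge\min\{1,g\}-wg$. This gives
\begin{equation}\label{eq:dual}
\dm(w)\ge\int\min\{1,g\}\,d\mu-\frac{\beta\|UV\|_F^2}{(1-\eps)rN}.
\end{equation}

(a) Fix $r$. All limits in this part are in probability. We have
$N'/N\to p$ and $N_d/N'\to\eps^2$, so $U$ has full column rank with
probability tending to one. Let $Q$ and $V$ contain the left and right
singular vectors for its $r$ smallest singular values, so that $UV=Q\Xi$
with $\Xi$ diagonal. By Lemma~\ref{l:edge},
$\Xi^2/N\to p(1-\eps)^2I$.

By rotational invariance, each column of $Q$, restricted to the nonzero
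rows, is uniform on the unit sphere of $\real^{N'}$ up to sign. The
expected sum of the fourth powers of its entries is $3/(N'+2)$. The
signs $s_i$ are independent of $Q$, so each entry of $Q^\top SQ$ has
second moment at most $3/N'$ given $N'$. Therefore
\[
C:=V^\top HV=\Xi^{-1}Q^\top SQ\,\Xi\to0 .
\]
For a new standard Gaussian $u$ and either sign $s$, the vector
$V^\top(sI-H)^\top u$ is centered Gaussian with covariance
\begin{align*}
V^\top(sI-H)^\top(sI-H)V&\succeq(sI-C)^\top(sI-C)\\
&\succeq(1-o(1))I .
\end{align*}
Since $\E\min\{1,\chi_r^2/r\}\ge1-\sqrt{2/r}$, \eqref{eq:dual} gives
\[
\dm(w)\ge p\big(1-\sqrt{2/r}-\beta(1-\eps)\big)-o(1).
\]
For $r$ large and $\sigma$ small, the main term exceeds
$(1-\delta/2)p\eps$. Finally, $p\eps\ge N_d/(\eps N)$.

(b) Take $V=1$. Then $\|UV\|_F^2=N'$, and $H$ is the mean of $N'$
independent signs. Put $p'=(1-\eps)^2p$. By Stirling's formula, the
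event $N'=\lfloor p'N\rfloor$ has probability $e^{-N\chi+o(N)}$, where
$\chi$ is the relative entropy of Bernoulli$(p')$ with respect to
Bernoulli$(p)$. Here
\[
\chi\le\frac{(p-p')^2}{p(1-p)}<8p\eps^2 ,
\]
so the event has probability greater than $2\eta$ for large $N$.
Conditional on it, $H\to0$ in probability, and~\eqref{eq:dual} gives
$\dm(w)\ge p(1-\beta(1-\eps))-o(1)$. Take $\sigma$ small and note that
$p\eps=\log(1/\eta)/(8\eps N)$.
\end{proof}

In the regime of part (a), with $\eta$ fixed and $m=2N_d$, the upper
bound $\alpha$ tends to $2p\eps/(1-2p\eps)$ and the lower bound tends to
$(1-\delta)p\eps$. Their ratio approaches two as $p,\delta\to0$.

\begin{remark}\longthmtitle{Data from Independent Trajectories}
Suppose each $x_i$ is followed for $h$ steps and all $Nh$ snapshot pairs
are used. Apply Theorem~\ref{t:gram} to
$Z=\frac1h\sum_{t=0}^{h-1}(zz^\top)\circ T^t$. Let $\bar\mu$ be the
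average of the images of $\mu$ under $T^0,\dots,T^{h-1}$. The same
average for $w\mu$ is dominated by $\bar\mu$ and has mass $1-\dm(w)$.
Hence~\eqref{eq:alpha} and~\eqref{eq:main} hold for $\bar\mu$, with
$\mu_X$ formed from all $Nh$ states and $N$ the number of trajectories.
\oprocend
\end{remark}

\section{Consistency Index Determines EDMD's Error on Unseen States}

Theorem~\ref{t:main} is one-sided, and it measures $\Kc f$ on the data.
We now extend the equality~\eqref{eq:hc} itself. Let $\ell$ be the
largest diagonal entry of the orthogonal projection onto the range of
$[\dx,\dy]$. This is the largest \emph{leverage score} of the data. Like
$\ic$, it does not depend on the basis of $\Sc$.

\begin{theorem}\longthmtitle{$\sqrt{\ic}$ Determines the Worst Relative
Error}\label{t:equality}
Let Assumption~\ref{a:iid} hold, let $\eps,\eta\in(0,1)$, and put
$\Lambda=\log(8m/\eta)$. There is a set $G\subseteq\Mc$, independent of
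the sample, with
\[
\mu(G^c)\le\frac{10\,m\Lambda}{\eps^2N},
\]
such that the following hold together with probability at least
$1-\eta$.
\begin{enumerate}
\item The measure $\nu=\mu|_G+\mu_X|_{G^c}$ satisfies
\begin{equation}\label{eq:two}
\frac{1-\eps}{1+\eps}\,\ic\le\rr(\nu)^2\le\frac{1+\eps}{1-\eps}\,\ic .
\end{equation}
\item If $\ell\le\eps^2/(15\Lambda)$, then $\nu=\mu|_G$ and
\[
\mu(G^c)\le\frac{\log(2/\eta)}N .
\]
\end{enumerate}
\end{theorem}

Identity~\eqref{eq:hc} corresponds to $G=\emptyset$. Part (b) answers
Problem~\ref{prob}(b). Its mass has the order forced by
Example~\ref{ex:miss}, in which $\ell=1/N$. If $z$ is square integrable,
then $\ell\to0$ almost surely, so the test is eventually passed.

We construct $G$ from a fixed-point equation of the type studied by
Maronna~\cite{maronna}. This is a version, for general measures, of the
reweighting in~\cite[Lemma~1]{cohen}. Let $Z=zz^\top$ and $\tau>0$. For
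a PSD matrix $\Sigma$, put
\begin{gather*}
q_\Sigma=\inf\{t\ge0: Z\preceq t\Sigma\}\in[0,\infty],\\
\omega_\Sigma=\min\{1,\tau/q_\Sigma\},\qquad
F(\Sigma)=\int\omega_\Sigma Z\,d\mu .
\end{gather*}
For $\Sigma\succ0$, this agrees with the earlier definition of
$q_\Sigma$. In all cases, $\omega_\Sigma Z\preceq\tau\Sigma$.

\begin{lemma}\longthmtitle{Truncated Gram Matrices}\label{l:fixed}
There are PSD matrices $\Sigma_\lambda$, $\lambda\in[0,1]$, with
$\Sigma_\lambda=\lambda I+F(\Sigma_\lambda)$, such that the sets
$G_\lambda=\{q_{\Sigma_\lambda}\le\tau\}$ decrease to $G_0$ as
$\lambda\downarrow0$, and $\mu(G_0^c)\le m/\tau$.
\end{lemma}
\begin{proof}
The map $F$ is order preserving. If $\Gamma_k\downarrow\Gamma$, then
$q_{\Gamma_k}\uparrow q_\Gamma$, so $F(\Gamma_k)\to F(\Gamma)$ by
dominated convergence. Moreover,
\[
\frac{\tr F(RI)}R=\int\min\{\|z\|_2^2/R,\tau\}\,d\mu\to0
\]
as $R\to\infty$. Choose $R$ with $I+F(RI)\preceq RI$. For
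$\lambda\in(0,1]$, the iterates of $\Gamma\mapsto\lambda I+F(\Gamma)$
starting at $RI$ decrease to a fixed point $\Sigma_\lambda\succ0$. These
fixed points are nondecreasing in $\lambda$. Their limit $\Sigma_0$ as
$\lambda\downarrow0$ satisfies $\Sigma_0=F(\Sigma_0)$, and
$G_\lambda\downarrow G_0$. For $\lambda>0$,
\[
m\ge\tr(\Sigma_\lambda^{-1}F(\Sigma_\lambda))
=\int\min\{q_{\Sigma_\lambda},\tau\}\,d\mu\ge\tau\mu(G_\lambda^c).
\]
Letting $\lambda\downarrow0$ completes the proof.
\end{proof}

\begin{proof}\longthmtitle{Theorem~\ref{t:equality}}
Put $\gamma=\eps/2$, $\tau=\eps^2N/(10\Lambda)$, and $G=G_0$.
Lemma~\ref{l:fixed} gives the first bound on $\mu(G^c)$.

Suppose a fixed weight $\phi$ and a fixed PSD matrix $\Gamma$ satisfy
$\phi Z\preceq\tau\Gamma$ and $\int\phi Z\,d\mu\preceq\Gamma$. We claim
that each of the two inequalities
\begin{equation}\label{eq:bern}
\pm\Big(\int\phi Z\,d\mu_X-\int\phi Z\,d\mu\Big)\preceq\gamma\Gamma
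\end{equation}
fails with probability at most $\eta/8$. This is trivial if $\Gamma=0$.
Otherwise, restrict to the range of $\Gamma$ and choose coordinates with
$\Gamma=I$. After centering, the matrices $\phi(x_i)Z(x_i)$ have norm at
most $\tau$ and second moment at most $\tau I$.
Lemma~\ref{l:bernstein} bounds the failure probability by
\[
m\exp\Big(-\frac{N\gamma^2}{2\tau(1+\gamma/3)}\Big)\le me^{-\Lambda}
=\frac\eta8 .
\]

(a) Use~\eqref{eq:bern} with $\Gamma=\Sigma_0$, with the minus sign for
$\phi=\omega_{\Sigma_0}$ and with both signs for $\phi=1_G$. Outside an
event of probability at most $3\eta/8$, we get
$\hS\succeq(1-\gamma)\Sigma_0$ and
\begin{align*}
\pm\Big(\int Z\,d\nu-\hS\Big)
&=\pm\Big(\int_GZ\,d\mu-\int_GZ\,d\mu_X\Big)\\
&\preceq\gamma\Sigma_0\preceq\eps\hS .
\end{align*}
Thus, for all $g\in\Wc$,
\begin{equation}\label{eq:equiv}
(1-\eps)\|g\|_{\mu_X}^2\le\|g\|_\nu^2\le(1+\eps)\|g\|_{\mu_X}^2 .
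\end{equation}
Applying this to $e_f$ and $\Kc f$ and using~\eqref{eq:hc}
proves~\eqref{eq:two}.

(b) Let $\mathcal T$ be the event $\ell\le\eps^2/(15\Lambda)$, that is,
$\frac32N\ell\le\tau$. Fix $\lambda\in(0,1]$. Suppose that $\mathcal T$
occurs and that~\eqref{eq:bern} holds with the plus sign for
$\Gamma=\Sigma_\lambda$ and $\phi=\omega_{\Sigma_\lambda}$. We show that
all samples then lie in $G_\lambda$.

Let $\rho\geq0$ be the least number with $\hS\preceq\rho\Sigma_\lambda$.
The $i$th leverage score is $z(x_i)^\top(N\hS)^\dagger z(x_i)$, so
\[
Z(x_i)\preceq N\ell\hS\preceq N\ell\rho\,\Sigma_\lambda
\quad\text{for every }i .
\]
If some sample were outside $G_\lambda$, we would have $N\ell\rho>\tau$.
Then $\omega_{\Sigma_\lambda}(x_i)\ge\tau/(N\ell\rho)$ for every $i$,
and
\[
\frac\tau{N\ell\rho}\,\hS\preceq\int\omega_{\Sigma_\lambda}Z\,d\mu_X
\preceq(1+\gamma)\Sigma_\lambda .
\]
The minimality of $\rho$ would give
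$\tau\le(1+\gamma)N\ell<\frac32N\ell$, contrary to $\mathcal T$.

Hence the probability that $\mathcal T$ occurs and some sample lies
outside $G_\lambda$ is at most $\eta/8$. These events increase as
$\lambda\downarrow0$, so the same bound holds for $G$. When all samples
lie in $G$, we have $\nu=\mu|_G$. Finally, if
$\mu(G^c)>\log(2/\eta)/N$, then all samples lie in $G$ with probability
at most $\eta/2$, and in that case we exclude this event too. The total
failure probability is at most $3\eta/8+\eta/8+\eta/2=\eta$.
\end{proof}

\begin{remark}\longthmtitle{The Test Cannot Be Omitted}
Let $D(x)=x$, $T(x)=|x|$, and
$\mu=\frac{1-p}2(\delta_{-1}+\delta_1)+p\delta_R$, where $R>1$,
$p=2\eta/N$, and $\eta\le1/8$. The state $R$ is sampled with probability
greater than $\eta$. In that case, comparison with the predictor $x$
gives $\ic\le4N/R^2$. Every set $G$ with $\mu(G)>5/8$ contains $\pm1$,
so $\rr(\mu|_G)^2\ge(1-p)/(1+pR^2)$ whatever the value of $K_F$. For
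large $R$, this exceeds $\ic/(11\eta)$. So, for small $\eta$,
\eqref{eq:two} can fail for $\mu|_G$ when no condition is placed on the
data. This is also why~\eqref{eq:main} measures $\Kc f$ on the data.
\oprocend
\end{remark}

\begin{remark}\longthmtitle{Invariance Proximity and Pruned
Dictionaries}
By~\eqref{eq:equiv}, the squared distances from $\Kc f$ to $\Sc$ under
$\nu$ and $\mu_X$ agree within factors $1\pm\eps$. The bounds
in~\eqref{eq:two} therefore also hold for the squared invariance
proximity~\cite{proximity} of $\Sc$ in $L_2(\nu)$. Furthermore,
\eqref{eq:norm} and~\eqref{eq:equiv} concern all of $\Wc$. Both
Theorems~\ref{t:main} and~\ref{t:equality} thus hold simultaneously,
with the same $w$ and $G$, for every dictionary spanning a subspace of
$\Sc$, each with its own EDMD predictor and index. This covers subspaces
selected from the same data, as in~\cite{pruning,trust}. \oprocend
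\end{remark}

\section{Conclusions}

For independent samples and a fixed dictionary, the consistency index
bounds the one-step error of EDMD on all but a small part of the state
distribution. We have found the optimal order of the mass that must be
discarded. When the leverage scores are small, the index also determines
the worst relative error on the retained set up to a factor close to
one. We have not closed the factor two in the leading constant, nor
shown that the unconditional mass bound of Theorem~\ref{t:equality} is
optimal. Data from a single trajectory, and dictionaries trained over
nonlinear families on the same data, remain to be treated.

\setcounter{section}{0}
\renewcommand{\thesection}{Appendix \Alph{section}}
\section{Basic Algebraic and Probabilistic Results}
\renewcommand{\thesection}{\Alph{section}}

We collect the standard facts used above.

\begin{lemma}\label{l:elementary}
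If $A\succeq0$, then $\det(I+A)\ge1+\tr A$ and
\[
I-A\preceq(I+A)^{-1}\preceq I-\frac A{1+\tr A}.
\]
If also $A\preceq I$, then $\det(I-A)\ge1-\tr A$. \oprocend
\end{lemma}

Each inequality follows by diagonalizing $A$.

\begin{lemma}\label{l:weights}
Let $Z$ be as in Section~\ref{sec:potential}. For $A\succeq0$, let
$\zeta(A)$ be the infimum of $\dm(w)$ over weights with
$\int w\,v^\top Zv\,d\mu\le v^\top Av$ for all $v\in\real^m$.
\begin{enumerate}
\item The infimum is attained, and $\zeta$ is nonincreasing and lower
semicontinuous.
\item If $\mu$ has no atoms, it is attained by an indicator.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Monotonicity is clear. The weights form a weakly sequentially
compact subset of $L_2(\mu)$, on which $\dm$ is weakly continuous. The
map $w\mapsto\int w\,v^\top Zv\,d\mu$ is weakly lower semicontinuous,
being the supremum over $R$ of $\int w\min\{v^\top Zv,R\}\,d\mu$. So if
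$A_k\to A$ and $w_k$ is feasible for $A_k$, every weak limit point of
$(w_k)$ is feasible for $A$. This gives attainment and lower
semicontinuity.

(b) On an atomless finite measure space, Lyapunov's convexity theorem
provides an indicator with the same integrals as $w$ against finitely
many given integrable functions. Apply it to the constant $1$ and the
entries of $Z$ on each set $\{k\le\tr Z<k+1\}$, $k=0,1,\dots$, and take
the union of the resulting sets.
\end{proof}

\begin{lemma}\longthmtitle{Matrix
Bernstein~\cite[Theorem~1.4]{tropp}}\label{l:bernstein}
Let $A_i$ be independent, centered, symmetric $m\times m$ random
matrices with $\lambda_{\max}(A_i)\le R$ and
$\sum_i\E A_i^2\preceq\sigma^2I$. For $t>0$,
\[
\Pb\Big(\lambda_{\max}\Big(\sum_iA_i\Big)\ge t\Big)
\le m\exp\Big(\frac{-t^2/2}{\sigma^2+Rt/3}\Big).
\]
\end{lemma}

\begin{lemma}\longthmtitle{Lower Edge of a Wishart
Matrix~\cite{mp,silverstein}}\label{l:edge}
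Let $U\in\real^{k\times d}$ have independent standard Gaussian entries,
with $d\to\infty$ and $d/k\to\eps^2\in(0,1)$. For fixed $r$, the $r$
smallest eigenvalues of $U^\top U/k$ tend to $(1-\eps)^2$ in
probability. \oprocend
\end{lemma}

\end{document}
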